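\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\Cc}{\overline{\mathbb{C}}_{+}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Mixing LQR-based coupling gains in synchronization of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical stabilizable linear systems that share one LQR gain are known to
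synchronize over every fixed directed network whose coupling strength exceeds
a universal threshold. Here each system picks its own positive definite state
weight, the input weight being common. A set of such gains is shown to admit a
universal threshold if and only if, in every connected network, the closed-loop
eigenvalues with positive real part do not depend on which system uses which
gain. An equivalent condition on the loop transfer matrices is given. For
controllable single-input systems that are not neutrally stable, no two
distinct gains qualify: one deviating system can cause divergence at arbitrarily
large coupling strength. Networks with a leader, undirected networks, networks
of given size, and the dual problem are also treated.
\end{abstract}

\section{Introduction}
A synchronizing feedback law is most useful when it can be designed without
knowing the network. For identical systems $\dot x=Ax+Bu$ such a law was given
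by Tuna \cite{tuna08}. The gain of a linear quadratic regulator (LQR)
synchronizes any number of systems over any fixed connected directed graph,
once the nonzero eigenvalues of the coupling matrix are far enough from the
imaginary axis. Riccati-based gains have since become standard
\cite{li10,zhang11}. The need for strong coupling is examined in \cite{tuna09},
and it can be removed by adapting a scalar factor in front of a common gain
\cite{li15}.

These designs leave one global matter to be settled beforehand: all systems
must solve the \emph{same} Riccati equation. Since any positive definite state
weight $Q$ will do, and since LQR gains have generous margins, one may expect
that each system could choose its own. In this note we ask whether that is so.
We keep the input weight common and call a set of LQR gains \emph{compatible}
if one threshold on the coupling strength guarantees synchronization for all
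networks and all assignments of gains from the set.

Our main theorem determines the compatible sets for every stabilizable pair
$(A,B)$. They are scarce. If $A$ has an eigenvalue with positive real part,
then each LQR gain is incompatible with almost every other. For controllable
single-input systems that are not neutrally stable, such as the double
integrator, it is incompatible with every other. We then locate the source of
this rigidity. Networks with a leader need no agreement on $Q$. Undirected
networks tolerate a mismatch that is independent of their size, and we find the
controllable pairs for which they tolerate every finite set of gains. In
directed networks of $p$ exponentially unstable systems, the number of digits
of $Q$ that must be agreed upon grows linearly with $p$.

Unequal gains make a network heterogeneous. Available results on such networks
include high-gain limits for a given graph \cite{lee20}, phase conditions with
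low-gain designs \cite{wang22}, and scalable small-gain conditions for practical
synchronization \cite{ardelean26}. We know of no earlier necessary and
sufficient condition for the problem studied here. Two known phenomena lie
behind our negative results: amplification along strings \cite{seiler04}, and
the sensitivity of spectrally optimal directed networks to perturbation of
their links \cite{nishikawa17}. The main theorem shows that strings with one
added broadcast signal detect every incompatibility. Its proof borrows the idea
of turning absence of zeros into uniform bounds from the study of partition
functions; see, e.g., \cite{peters19}.

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the problem, and
Section~\ref{sec:main} solves it. Section~\ref{sec:classes} deals with
restricted classes of networks and Section~\ref{sec:dual} with output coupling.
Three auxiliary facts are proved in the Appendix.

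\section{Notation and definitions}\label{sec:notation}
We write $\Cp$ for the open right half-plane, $\Cc$ for its closure, $|\cdot|$
for the 2-norm, $M^{*}$ for conjugate transpose, $\otimes$ for Kronecker
product, and $\one$ for the vector of ones. A scalar added to a matrix stands
for that multiple of the identity. The order of the zero of $f$ at $s_0$ is
$\ord_{s_0}f$. A polynomial (matrix) is \emph{Hurwitz} if it has no root
(eigenvalue) in $\Cc$. Matrix $A$ is \emph{neutrally stable} if $e^{At}$ is
bounded for $t\ge0$. A set of complex $k\times k$ matrices is \emph{accretive}
if there is one norm on $\Complex^{k}$ in which $\|e^{-tH}\|\le1$ for all its
members $H$ and all $t\geq0$. For $k=1$ this means $\re H\ge0$.

Let $\Gamma=[\gamma_{ij}]\in\Real^{p\times p}$, $p\ge2$, have nonnegative
off-diagonal entries and zero row sums. Its graph has an arc from $i$ to $j$
when $\gamma_{ij}>0$. A \emph{root} is a node that can be reached from every
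other node. We say that $\Gamma$ is \emph{connected} if it has a root, and that
it \emph{has a leader} if it has exactly one. For connected $\Gamma$ the
eigenvalue $0$ is simple and the others have negative real parts \cite{tuna08}.
The \emph{strength} of $\Gamma$ is
\[
\sigma(\Gamma):=\min\{-\re\lambda:\ \lambda\neq0\text{ is an eigenvalue of }\Gamma\}.
\]

\section{Problem statement}\label{sec:problem}
\subsection{Systems under study}
Consider
\begin{equation}\label{eqn:system}
\dot x_i=Ax_i+Bu_i,\qquad u_i=K_iz_i,\qquad
z_i=\sum_{j=1}^{p}\gamma_{ij}(x_j-x_i)
\end{equation}
for $i=1,\ldots,p$, with $x_i\in\Real^n$ and $u_i\in\Real^m$. A \emph{network}
is a connected $\Gamma$ together with an assignment of gains $K_1,\ldots,K_p$.
A common scalar factor in the gains, as in \cite{tuna08}, is absorbed into
$\Gamma$.

The closed loop acts as $A$ on the invariant subspace $x_1=\cdots=x_p$. Its
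characteristic polynomial is therefore $\chi(s)d(s)$, where
$\chi(s):=\det(sI-A)$ and $d$ belongs to the quotient by that subspace. The
network \emph{synchronizes} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all
initial conditions, that is, if $d$ is Hurwitz. It \emph{diverges} if $d$ has a
root in $\Cp$, in which case some difference $x_i-x_j$ can grow exponentially.

\subsection{Assumptions made}
The following hold throughout.

{\bf (A1)} $(A,B)$ is stabilizable and $B$ has rank $m\ge1$.

{\bf (A2)} Every gain is an \emph{LQR gain}: $K=B^TP$, where $P=P^T>0$ solves
\begin{equation}\label{eqn:riccati}
A^TP+PA+Q-PBB^TP=0
\end{equation}
for some \emph{weight} $Q=Q^T>0$. For $K_i$ we write $P_i$ and $Q_i$.

The rank condition costs no generality for $B\ne0$, since the closed loop
depends on $B$ only through $BB^T$. The admissible $P$ form an open set, so the
LQR gains form an open subset of the linear space $\{B^TP:P=P^T\}$.

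\subsection{Objectives}
A nonempty set $\K$ of LQR gains is \emph{compatible} if there exists
$\delta>0$ such that every network with gains in $\K$ and
$\sigma(\Gamma)\ge\delta$ synchronizes. By \cite{tuna08}, singletons are
compatible.

{\bf (O1)} Determine all compatible sets.

{\bf (O2)} Find how the answer changes for networks that have a leader, are
undirected, or are of given size.

\section{Main result}\label{sec:main}
For $K\in\Real^{m\times n}$ let $G_K(s):=K(sI-A)^{-1}B$ and
\[
S_K(s):=\begin{bmatrix}sI-A&-B\\K&0\end{bmatrix},\qquad
\nu_K:=\det S_K=\chi\det G_K .
\]
Where $\nu_K(s)\ne0$, define $Z_K(s)$ and $H_K(s)$ by $(sI-A)Z_K=BH_K$ and
$KZ_K=I$. Thus $H_K=G_K^{-1}$. Given an assignment, put
$\HH:=\diag(H_{K_1},\ldots,H_{K_p})$. The first lemma is a form of the classical
LQR margins.

\begin{lemma}\label{lem:lqr}
For an LQR gain $K$, polynomial $\nu_K$ is Hurwitz and $KB$ is symmetric
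positive definite. On $\Cc$ we have $H_K+H_K^{*}>-I$, and both $Z_K(s)$ and
$H_K(s)-s(KB)^{-1}$ are bounded. Moreover, for $M\in\Complex^{p\times p}$,
\begin{equation}\label{eqn:det}
\det\big(sI-I_p\otimes A+\diag(BK_i)(M\otimes I_n)\big)
=\det(\HH+M\otimes I_m)\prod_{i=1}^p\nu_{K_i}.
\end{equation}
\end{lemma}

\begin{proof}
If $s\in\Cc$ and $(sI-A)x=Bv$, then \eqref{eqn:riccati} gives
\[
|Kx|^2+2\re\,(Kx)^{*}v=x^{*}Qx+2\re(s)\,x^{*}Px\ge x^{*}Qx .
\]
So $Kx=0$ forces $x=0$ and $v=0$, and $S_K(s)$ is invertible. Taking $x=Z_Ky$
and $v=H_Ky$ yields $H_K+H_K^*>-I$. The bounds follow from $KB=B^TPB>0$ and
$G_K(s)=KB/s+O(s^{-2})$. By the identity $\det(I+XY)=\det(I+YX)$, the left side
of \eqref{eqn:det} equals $\chi^p\det(I+\diag(G_{K_i})(M\otimes I_m))$, which
is the right side.
\end{proof}

In particular
\begin{equation}\label{eqn:one}
\det(sI-A+\lambda BK)=\nu_K(s)\det(H_K(s)+\lambda)
\end{equation}
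is Hurwitz for $\re\lambda\ge1/2$. Triangularizing $\Gamma$ as in
\cite{tuna08}, we see that a network with equal gains synchronizes whenever
$\sigma(\Gamma)\ge1/2$.

Next we introduce our test networks. Number the systems $0,1,\ldots,\ell$. Given
$w_1,\ldots,w_\ell\ge1/2$, $\eta>0$, and $\theta\in[0,1]$, define
$\Gamma_\theta$ by
\begin{equation}\label{eqn:string}
z_0=\eta(\hat x-x_0),\qquad z_k=w_k(x_{k-1}-x_k)+\eta(\hat x-x_k)\quad(k\ge1),
\end{equation}
where $\hat x:=(1-\theta)x_0+\theta x_\ell$. This is a string whose members all
receive the signal $\hat x$. Node $0$ is a root. The terms containing $\hat x$
vanish on the quotient by $\one$, so the nonzero eigenvalues of $\Gamma_\theta$
are $-(w_k+\eta)$ regardless of $\theta$; this is Brauer's rank-one shift
\cite{brauer52}. With equal gains, $\hat x$ has no effect on the differences
$x_i-x_j$. With unequal gains it closes a loop around the string. Abbreviate
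$H_{K_k}$ to $H_k$ and $G_{K_0}$ to $G_0$, and set
\begin{equation}\label{eqn:Y}
Y_0:=0,\qquad Y_k:=(H_k+\eta+w_k)^{-1}(w_kY_{k-1}+H_0-H_k).
\end{equation}

\begin{lemma}\label{lem:string}
Let $\K_0$ be a finite set of LQR gains and let $s\in\Cp$ satisfy
$\chi(s)\neq0$. There is a constant $c$, independent of $\ell$, $\eta$, the
$w_k$, and the assignment of gains from $\K_0$, with the following property. If
network \eqref{eqn:string} diverges for no $\theta\in[0,1]$, then
$\eta\,|\tr(G_0(s)Y_\ell(s))|\le c$.
\end{lemma}

\begin{proof}
In $(\HH-\Gamma_\theta\otimes I)u$ substitute $u_k=u_0+y_k$, with $y_0=0$, and
subtract block row $0$ from the other block rows. These operations preserve the
determinant, and the rows become
\[
H_0u_0-\eta\theta y_\ell,\qquad
(H_k+\eta+w_k)y_k-w_ky_{k-1}-(H_0-H_k)u_0\quad(k\ge1).
\]
Eliminating $y_1,\ldots,y_\ell$ shows that the determinant is
$\det(H_0-\eta\theta Y_\ell)\prod_{k\ge1}\det(H_k+\eta+w_k)$. Let $d_\theta$ be
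the polynomial $d$ of $\Gamma_\theta$. By \eqref{eqn:det} and \eqref{eqn:one},
$d_0$ is Hurwitz and
\[
d_\theta/d_0=\det(I-\theta\eta G_0Y_\ell)=:\prod_{j=1}^m(1-\theta\mu_j).
\]
Since $d_\theta$ is a polynomial in $(s,\theta)$, the elementary symmetric
functions of the $\mu_j$ are holomorphic on all of $\Cp$. By hypothesis no
$\mu_j$ takes a value in $[1,\infty)$ there. Hence
$\phi:=\sum_j(1-\mu_j)^{1/4}$, with the principal root, is holomorphic on $\Cp$
and
\begin{equation}\label{eqn:harnack}
\re\phi\ge2^{-1/2}\sum_j|1-\mu_j|^{1/4}>0 .
\end{equation}

By Lemma~\ref{lem:lqr} there is a real $s_1>0$ with $\chi(s_1)\ne0$ and
$H_K(s_1)+H_K(s_1)^{*}\ge0$ for all $K\in\K_0$. Let $b$ be the largest of the
numbers $|H_K(s_1)-H_{K'}(s_1)|$ for $K,K'\in\K_0$. At $s_1$, recursion
\eqref{eqn:Y} gives $|Y_k|\le(w_k|Y_{k-1}|+b)/(w_k+\eta)$, hence
$\eta|Y_\ell|\le b$. Thus $|\phi(s_1)|$ is bounded in terms of $\K_0$ alone.
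Harnack's inequality for the positive harmonic function $\re\phi$ carries the
bound from $s_1$ to $s$. Then \eqref{eqn:harnack} bounds each $\mu_j(s)$, and
their sum is $\eta\tr(G_0(s)Y_\ell(s))$.
\end{proof}

We can now settle (O1).

\begin{theorem}\label{thm:main}
For a nonempty set $\K$ of LQR gains the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that no network with gains in $\K$ and
$\sigma(\Gamma)\ge\delta$ diverges.
\item[(b)] Every network with gains in $\K$ and $\sigma(\Gamma)\ge1/2$
synchronizes.
\item[(c)] For every connected $\Gamma$, of whatever strength, the closed-loop
eigenvalues in $\Cp$ and their multiplicities are the same for all assignments
of gains from $\K$.
\item[(d)] For each $s\in\Cc$ there is a basis of $\Complex^m$ in which the
matrices $H_K(s)$, $K\in\K$, are block upper triangular with common block sizes,
and in each diagonal position the blocks either are all equal or form an
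accretive set.
\end{enumerate}
In particular, each of them is equivalent to compatibility of $\K$.
\end{theorem}

\begin{proof}
Clearly (b) implies compatibility, which implies (a). Comparison with an
assignment of equal gains shows that (c) implies (a).

\emph{(a) implies (d).} We may take $\delta\ge1/2$. Fix a finite $\K_0\subset\K$,
a gain $K_0\in\K_0$, and $s\in\Cp$ with $\chi(s)\ne0$. All matrices are
evaluated at $s$. Let $\A$ be the unital complex algebra generated by the
$H_K$, $K\in\K_0$. Put it in block triangular form with irreducible diagonal
blocks. Call a diagonal position \emph{shared} if all these $H_K$ have the same
block there. For $\eta\ge0$ let $\Sg_\eta$ be the semigroup generated by the
matrices $e^{-t(H_K+\eta)}$ with $t\ge0$ and $K\in\K_0$. Its linear span is $\A$.

Let $\eta>0$ and $K\in\K_0$. Consider two strings \eqref{eqn:string} with
$w_1=\delta$ and all $w_k\ge\delta$, identical except that system $1$ uses $K$ in
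the first and $K_0$ in the second. Lemma~\ref{lem:string} applies to both.
Subtracting the two recursions \eqref{eqn:Y} we get
\[
|\tr(\Phi_\ell\cdots\Phi_2\Delta_K)|\le2c/\eta,
\]
where
\[
\Phi_k:=\Big(I+\frac{H_k+\eta}{w_k}\Big)^{-1},\qquad
\Delta_K:=(H_K+\eta+\delta)^{-1}(H_0-H_K)H_0^{-1}\in\A .
\]
A run of $N$ systems with gain $K'$ and $w_k=N/t$ contributes a factor that
tends to $e^{-t(H_{K'}+\eta)}$ as $N\to\infty$. Hence
$|\tr(\Pi\Delta_K)|\le2c/\eta$ for all $\Pi\in\Sg_\eta$.

In a position that is not shared, some $\Delta_K$ has a nonzero block. By
Fact~\ref{fact:trace} the blocks of $\Sg_\eta$ in that position form a bounded
semigroup, so each has spectral radius at most one. Letting $\eta\to0$, the
same is true for $\Sg_0$. It follows that
\begin{equation}\label{eqn:trace}
\big|\tr\big(\Pi\,(e^{-tH_K}-e^{-tH_{K'}})\big)\big|\le2m
\end{equation}
for $\Pi\in\Sg_0$, $t\ge0$, and $K,K'\in\K_0$. Indeed, a shared position
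contributes nothing to the trace, and any other at most twice its size.

Each instance of \eqref{eqn:trace} involves finitely many gains and is
continuous in $s$. So \eqref{eqn:trace} holds at every $s\in\Cc$ with $\K$ in
place of $\K_0$. Fix such an $s$, and form $\A$, $\Sg_0$, and the triangular
form anew for the whole of $\K$. In a position that is not shared, some
$e^{-tH_K}-e^{-tH_{K'}}$ has a nonzero block. By Fact~\ref{fact:trace} the
blocks $\varrho(\Pi)$, $\Pi\in\Sg_0$, in that position are bounded. The norm
$\|y\|:=\sup_{\Pi}|\varrho(\Pi)y|$ shows that the blocks of the $H_K$ there form
an accretive set.

\emph{(d) implies (c).} Fix a connected $\Gamma$ and two assignments. Let
$f(s,\zeta)$ and $\tilde f(s,\zeta)$ be the corresponding polynomials
\eqref{eqn:det} for $M=\zeta I-\Gamma$. Thus $f(\cdot,0)=\chi d$ and
$\tilde f(\cdot,0)=\chi\tilde d$. For fixed $s\in\Cc$, condition (d) gives
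\begin{equation}\label{eqn:factor}
f(s,\zeta)=\prod_i\nu_{K_i}(s)\,\prod_b\det(\HH^{b}-\Gamma\otimes I+\zeta),
\end{equation}
where $\HH^b$ is block diagonal and consists of the blocks of
$H_{K_1}(s),\ldots,H_{K_p}(s)$ in position $b$. The same holds for $\tilde f$.
In particular neither $f(s,\cdot)$ nor $\tilde f(s,\cdot)$ vanishes identically.
In their ratio the shared positions cancel. By Fact~\ref{fact:kernel} the
remaining factors have no zeros $\zeta\in\Cp$.

Write $f=qg$ and $\tilde f=q\tilde g$ with coprime polynomials $g,\tilde g$. We
have just seen that a zero of either in $\Cp\times\Cp$ is a zero of both.
Coprime polynomials in two variables have finitely many common zeros, whereas
a polynomial in two variables has no isolated zero. So $g$ and $\tilde g$ have
no zeros in $\Cp\times\Cp$. Fact~\ref{fact:order}, applied to both, gives for
$s_0\in\Cc$
\begin{equation}\label{eqn:orders}
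\ord_{s_0}d-\ord_{s_0}\tilde d=\ord_0f(s_0,\cdot)-\ord_0\tilde f(s_0,\cdot),
\end{equation}
and shows that both sides vanish if $s_0\in\Cp$. This proves (c).

\emph{(d) implies (b).} Let $\sigma(\Gamma)\ge1/2$ and let $i$ be a root. Take
as second assignment the one in which every system uses $K_i$. Then $\tilde d$
is Hurwitz. Let $s_0\in\Cc$, consider a position in \eqref{eqn:factor} that is
not shared, and let $k$ be the nullity of the block of $H_{K_i}(s_0)$ there. By
Fact~\ref{fact:kernel} this position contributes at most $k$ to
$\ord_0f(s_0,\cdot)$. It contributes at least $k$ to
$\ord_0\tilde f(s_0,\cdot)$, because of the null vectors $\one\otimes y$. So
\eqref{eqn:orders} is nonpositive, and $d(s_0)\ne0$.
\end{proof}

Thus a higher threshold never helps: a set of gains works either with threshold
$1/2$ or with none. For single-input systems condition (d) takes a familiar
form.

\begin{corollary}\label{cor:siso}
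Let $m=1$ and let $(A,B)$ be controllable. A set of two or more LQR gains is
compatible if and only if $G_K$ is positive real for each of its members, that
is, $\re H_K\ge0$ on $\Cc$. This requires $A$ to be neutrally stable.
\end{corollary}

\begin{proof}
By controllability distinct gains have distinct $H_K$, which then agree at
only finitely many points. So (d) is equivalent, by continuity, to the stated
condition. If $A$ is not neutrally stable, then $H_K=\chi/\nu_K$ has a zero in
$\Cp$ or a multiple zero on the imaginary axis. In either case $\re H_K<0$
somewhere in $\Cp$.
\end{proof}

Say that $K$ \emph{needs strong coupling} if $A-\lambda BK$ has an eigenvalue
in $\Cp$ for some $\lambda\in\Cp$. Every LQR gain does if $A$ has an eigenvalue
in $\Cp$. By \eqref{eqn:one} and the last proof, the same is true if $m=1$ and
$A$ is not neutrally stable. Say that $K'$ \emph{spoils} $K$ if for every large
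enough $\delta$ there is a diverging network in which one system uses $K'$, all
others use $K$, and all nonzero eigenvalues of $\Gamma$ equal $-\delta$.

\begin{corollary}\label{cor:rigid}
Let $K$ be an LQR gain that needs strong coupling.
\begin{enumerate}
\item[(i)] There is a real linear functional $\psi$ with $\psi(K)=1$ such that
every LQR gain $K'$ with $\psi(K')\ne1$ spoils $K$.
\item[(ii)] If $m=1$ and $(A,B)$ is controllable, every LQR gain $K'\ne K$
spoils $K$.
\item[(iii)] If $\det(sI-A+\lambda BK)$ is irreducible in $\Complex[s,\lambda]$,
the only compatible set containing $K$ is $\{K\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $G,H$ and $G',H'$ for the matrices of $K$ and $K'$. Polynomial
\eqref{eqn:one} has a zero $(s,\lambda)\in\Cp\times\Cp$, hence infinitely many.
Each $s$ occurs at most $m$ times, so we can choose one with $s$ outside any
given finite set. In particular we take $\chi(s)\ne0$.

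(i) Let $E$ be the spectral projection of $H(s)$ for the eigenvalue $-\lambda$.
In \eqref{eqn:string} take $\eta=(\re\lambda)/2$, $w_k=\delta-\eta$, $K_0=K'$, and
$K_k=K$ for $k\ge1$. Put $\Phi:=(\delta-\eta)(H+\delta)^{-1}$. Its eigenvalue on
the range of $E$ is $\varphi:=(\delta-\eta)/(\delta-\lambda)$, and $|\varphi|>1$
for large $\delta$. Suppose that no choice of $\ell$ and $\theta$ diverges. Since
$Y_{\ell+1}-Y_\ell=\Phi^\ell(H+\delta)^{-1}(H'-H)$ and $(H'-H)G'=H(G-G')$,
Lemma~\ref{lem:string} shows that
$\tr(\Phi^\ell(H+\delta)^{-1}H(G-G'))$ is bounded in $\ell$. As
$EH^{-1}(H+\delta)$ is a polynomial in $\Phi$, the sequence
$\tr(\Phi^\ell E(G-G'))$ is bounded too. It equals $\varphi^\ell$ times a
polynomial in $\ell$, so it vanishes identically. Hence
$\tr(EG')=\tr(EG)=-\tr(E)/\lambda\ne0$. Therefore
$\psi(K'):=\re\big(\tr(EG'(s))/\tr(EG(s))\big)$ has the required property.

(ii) Here $E=1$, and we choose $s$ with $G'(s)\ne G(s)$.

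(iii) Let $\{K,K'\}$ be compatible and let $W$ be a product of factors $H$ and
$H'$, possibly empty. Put $g(s,\lambda):=\tr(\adj(H+\lambda)W(H'-H))$. At a zero
of \eqref{eqn:one} in $\Cp\times\Cp$, the number $-\lambda$ is an eigenvalue of
a diagonal block in (d). That block is not accretive, so its position is shared.
There $H'-H$ has a zero block, and in all other diagonal positions
$\adj(H+\lambda)$ does. So $g$ vanishes at infinitely many zeros of the
irreducible polynomial \eqref{eqn:one}, which therefore divides the numerator
of $g$. As $g$ has degree less than $m$ in $\lambda$, it is zero. Its coefficient
of $\lambda^{m-1}$ gives $\tr(W(H'-H))=0$.

Consequently, in the algebra generated by $H$ and $H'$ over $\Complex(s)$, the
ideal generated by $H'-H$ consists of traceless matrices, and so is nilpotent.
The algebra acts irreducibly on $\Complex(s)^m$, because the characteristic
polynomial of $H$ is irreducible. Hence the ideal is zero and $H'=H$. Finally,
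an uncontrollable mode would give a proper factor of \eqref{eqn:one}. So
$(A,B)$ is controllable and $K'=K$.
\end{proof}

Exceptions in (i) do occur. For $A=\diag(1,-1)$ and $B=I_2$, the gains with
weights $\diag(1,q)$, $q>0$, satisfy (d) with one shared and one accretive
position.

\section{Restricted classes of networks}\label{sec:classes}
We turn to (O2). The first result is a standard diagonal scaling argument
(cf.\ \cite{moylan78}), recorded for contrast and for later use.

\begin{theorem}\label{thm:leader}
If $\Gamma$ has a leader and $\sigma(\Gamma)\ge1/2$, then the network
synchronizes for arbitrary LQR gains $K_1,\ldots,K_p$.
\end{theorem}

\begin{proof}
Permute $-\Gamma$ into block triangular form according to its strongly
connected components. Then \eqref{eqn:det} factors, and the leader contributes
$\chi$. Let $M$ be the diagonal block of a component without roots. By the
Perron--Frobenius theorem $Mv=\lambda v$ for a positive vector $v$ and a real
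$\lambda\ge1/2$. Suppose $H_{K_k}(s)u_k+\sum_jM_{kj}u_j=0$ for all $k$ in the
component, with $s\in\Cc$ and $u\ne0$. At an index $k$ that maximizes
$|u_k|/v_k$ we have $\re u_k^*\sum_jM_{kj}u_j\ge\lambda|u_k|^2$. This contradicts
Lemma~\ref{lem:lqr}. So each such block contributes a Hurwitz factor.
\end{proof}

Let $r^T\Gamma=0$ and $r^T\one=1$. The signals $z_i$ obey
$\dot z_i=Az_i+B\sum_j\gamma_{ij}u_j$, and $d$ is the characteristic polynomial
of these dynamics on the subspace $\sum_ir_iz_i=0$. An eigenvector for a root
$s\in\Cc$ of $d$ has $z_i=Z_{K_i}(s)u_i$. It thus yields $u\ne0$ with
\begin{equation}\label{eqn:eig}
\HH(s)u=(\Gamma\otimes I)u,\qquad\sum_ir_iZ_{K_i}(s)u_i=0 .
\end{equation}
When all $r_i>0$ we use the inner product
$\langle u,v\rangle:=\sum_ir_iu_i^*v_i$ with its norm $\|\cdot\|$, and write
$\bar u:=\sum_ir_iu_i$ and $\tilde u:=u-\one\otimes\bar u$.

\begin{theorem}\label{thm:undirected}
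Consider only networks with $\Gamma=\Gamma^T$.
\begin{enumerate}
\item[(i)] If $\sigma(\Gamma)\ge1/2$ and some matrix $K$ satisfies
$(K_i-K)^T(K_i-K)<Q_i$ for all $i$, then the network synchronizes.
\item[(ii)] Let $(A,B)$ be controllable. Every finite set of LQR gains is
compatible on these networks if and only if either $m=n$, or $m=1$ and $n\le3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $r_i=1/p$. (i) For $V:=\sum_iz_i^TP_iz_i$, equation \eqref{eqn:riccati}
gives
\[
\dot V=\sum_i\big(|u_i|^2-z_i^TQ_iz_i\big)+2u^T(\Gamma\otimes I)u
\le p|\bar u|^2-\sum_iz_i^TQ_iz_i .
\]
Since $\sum_iz_i=0$, we have $p|\bar u|^2\le\sum_i|(K_i-K)z_i|^2$. So $\dot V$
is negative definite.

(ii) \emph{Sufficiency.} Suppose a finite $\K$ is not compatible. Then
\eqref{eqn:eig} holds with $\|u\|=1$ along a sequence of networks with
$\sigma(\Gamma)\to\infty$. Put
$\beta:=-\langle u,(\Gamma\otimes I)u\rangle\ge\sigma(\Gamma)\|\tilde u\|^2$ and
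$\alpha:=\sum_ir_iu_i^*(K_iB)^{-1}u_i$. By Lemma~\ref{lem:lqr}, $s\alpha+\beta$
is bounded and $\alpha$ has a positive lower bound. As $\re s\ge0$, both $s$ and
$\beta$ are bounded, so $\|\tilde u\|\to0$. Pass to a subsequence along which
$s$, $\bar u$, and the fraction $\theta_K$ of systems using each $K$ converge.
In the limit
\[
\sum_{K\in\K}\theta_KZ_K(s)\bar u=0,\qquad|\bar u|=1 .
\]
For $m=n$ this is impossible, because $Z_K=P^{-1}(B^T)^{-1}$ with $P>0$. For
$m=1$ we have $Z_K=\adj(sI-A)B/\nu_K\ne0$, so $\sum_K\theta_K/\nu_K(s)=0$. If
$n\in\{2,3\}$, each $\nu_K$ has degree one or two and positive coefficients.
Then $\nu_K(s)>0$ for real $s\ge0$, while for other $s\in\Cc$ the imaginary
parts of $\nu_K(s)$ and $s$ have the same sign. So the sum cannot vanish.

\emph{Necessity.} We use a standard high-gain construction
(cf.\ \cite{fradkov03}). Let $C\in\Real^{m\times n}$ be such that $M:=CB$ is
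symmetric positive definite and $\nu_C$ is Hurwitz. Then $cC$ is an LQR gain for
all large $c$. Indeed, in coordinates where $B=[0\ \ I]^T$ and $C=[0\ \ M]$, the
block $A_{11}$ of $A$ is Hurwitz. If $A_{11}^TX+XA_{11}=-I$, then
$P=c\diag(X,M)$ solves \eqref{eqn:riccati} with a weight that is positive
definite for large $c$.

It suffices to find two such matrices $C,C'$ for which $\nu_{C+C'}$ has a root
in $\Cp$. For then two systems with gains $cC$ and $cC'$, joined by an edge of
weight $\gamma$, have $d(s)=\det(sI-A+\gamma cB(C+C'))$. Since
$(\gamma c)^{-m}d\to\nu_{C+C'}$, they diverge for all large $\gamma$.

Let $m=1$ and $n\ge4$. By controllability $C\mapsto\nu_C$ is a linear bijection
onto the polynomials of degree less than $n$. Choose
$\nu_C=(s+4)^3(s+1)^{n-4}$ and $\nu_{C'}=(4s+1)^3(s+1)^{n-4}$. Their sum has the
factor $13s^2-s+13$.

Let $2\le m<n$. Use the above coordinates for any one LQR gain, so that
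$A_{11}$ is Hurwitz. Controllability gives $A_{12}\ne0$, so there are vectors
$e,h$ with $\tr(A_{11}+A_{12}eh^T)>0$. Take $e'$ linearly independent of $e$ and
so small that $A_{11}+A_{12}e'h^T$ is Hurwitz. Choose an invertible $T$ whose
first two columns satisfy $t_1+t_2=e'$ and $t_1+2t_2=3e$. With
$D:=\diag(\frac13,\frac23,\ldots,\frac23)$ put
\[
M:=T^{-T}(I-D)T^{-1},\qquad M':=T^{-T}DT^{-1},
\]
so that $(M+M')^{-1}M'e'=e$. Let $C:=M[0\ \ I]$ and $C':=M'[-e'h^T\ \ I]$. Then
$C+C'=(M+M')[-eh^T\ \ I]$. The roots of $\nu_C$, $\nu_{C'}$, and $\nu_{C+C'}$ are
the eigenvalues of $A_{11}$, $A_{11}+A_{12}e'h^T$, and $A_{11}+A_{12}eh^T$,
respectively.
\end{proof}

For directed networks of given size some mismatch is tolerated. When $A$ has an
eigenvalue in $\Cp$, the tolerance is exponentially small in the size.

\begin{theorem}\label{thm:size}
Let $K$ be the LQR gain with weight $Q$.
\begin{enumerate}
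\item[(i)] There is $c>0$ such that, for all $p$, every network of $p$ systems
with $\sigma(\Gamma)\ge1$ and $\max_i|Q_i-Q|\le c\,6^{-p}$ synchronizes.
\item[(ii)] Let $A$ have an eigenvalue in $\Cp$ and let $\delta\ge1$. There are
$C>0$ and $\varphi>1$ such that for all large $p$ some network of $p$ systems
with $\sigma(\Gamma)=\delta$ diverges, although one weight is within
$C\varphi^{-p}$ of $Q$ and all others equal $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:leader} and its proof we may assume that every node is
a root. Then all $r_i>0$. Let $\varepsilon:=\max_i|Q_i-Q|$ be small, and let $C$
denote constants depending only on $A,B,Q$. Since $A-BK$ is Hurwitz, the
implicit function theorem applied to \eqref{eqn:riccati} gives
$|K_i-K|\le C\varepsilon$. With $J_i:=I+(K_i-K)Z_K$ we have
$Z_{K_i}=Z_KJ_i^{-1}$ and $H_{K_i}=H_KJ_i^{-1}$. Hence on $\Cc$
\[
|Z_{K_i}|\le C,\qquad|H_{K_i}-H_K|\le C\varepsilon(1+|s|).
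\]
Suppose \eqref{eqn:eig} holds with $s\in\Cc$ and $\|u\|=1$. Then
$\bar u=\sum_ir_i(K_i-K)Z_{K_i}u_i$, so $|\bar u|\le C\varepsilon$.

The numbers $r_i\gamma_{ij}$, $i\ne j$, form a circulation, hence a nonnegative
combination of simple cycles. Diagonalizing each cycle shows that
$\beta:=-\langle u,(\Gamma\otimes I)u\rangle$ is a nonnegative combination of
numbers $1-\omega$, with $\omega$ a root of unity of order at most $p$.
Therefore $|\beta|\le p\re\beta$, and this holds for any vector $u$. For ours,
$\beta=-\langle u,\HH u\rangle$ has real part less than $1/2$. So
$|\langle u,\HH u\rangle|\le p/2$, and Lemma~\ref{lem:lqr} gives $|s|\le Cp$.
Applying the orthogonal projection $u\mapsto\tilde u$ to \eqref{eqn:eig}, we get
\[
(I\otimes H_K-\Gamma\otimes I)\tilde u=b,\qquad\|b\|\le Cp\,\varepsilon .
\]
Let $[t_{jk}]$ be an upper triangular form of $-\Gamma$ in an orthonormal basis
of $\{v:r^Tv=0\}$, and let $y_j\in\Complex^m$ be the components of $\tilde u$.
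We have $a_j:=\re t_{jj}\ge1$. Also $|t_{jk}|\le2\sqrt{a_ja_k}$ for $j<k$, since
the Hermitian part is positive semidefinite. By Lemma~\ref{lem:lqr},
$|(H_K+t_{jj})y_j|\ge a_j|y_j|/2$. Thus
\[
\sqrt{a_j}\,|y_j|\le2\|b\|+4\sum_{k>j}\sqrt{a_k}\,|y_k|,
\]
and back substitution gives $\|\tilde u\|\le5^p\|b\|$. Altogether
$1\le Cp\,5^p\varepsilon$, which is false if $\varepsilon\le c\,6^{-p}$ with $c$
small.

(ii) Choose $\eta\in(0,1/4)$ such that $(A-2\eta BK)x=sx$ for some $s\in\Cp$ and
$x\ne0$. Use \eqref{eqn:string} with $\ell=p-1$, $\theta=1$, and
$w_k=\delta-\eta$. Put
\[
\varphi:=\frac{\delta-\eta}{\delta-2\eta},\qquad
\varepsilon:=\frac1{\varphi^\ell-1},\qquad\xi_k:=2\varphi^{k-\ell}-1 .
\]
Substitution gives $(1-\varepsilon)(\Gamma\xi)_0=-2\eta\xi_0$ and
$(\Gamma\xi)_k=-2\eta\xi_k$ for $k\ge1$. Let system $0$ use $(1-\varepsilon)K$ and
the others $K$. Then $\xi\otimes x$ is a closed-loop eigenvector for $s$, and
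$\xi$ is not a multiple of $\one$. For large $p$, the gain $(1-\varepsilon)K$ is
the LQR gain with weight $(1-\varepsilon)(Q-\varepsilon K^TK)$.
\end{proof}

For instance, take $A=B=Q=\delta=1$, for which the design of \cite{tuna08} is
$K=1+\sqrt2$. With $\eta=1/5$ and $\ell=17$ we get a network of eighteen systems
that diverges because one gain is low by less than one percent.

\section{Dual problem}\label{sec:dual}
Consider now the output-coupled systems
\begin{equation}\label{eqn:dual}
\dot x_i=A^Tx_i+L_i\sum_{j=1}^p\gamma_{ij}(y_j-y_i),\qquad y_i=B^Tx_i,
\end{equation}
where $L_i:=P_iB=K_i^T$. For unequal gains and directed $\Gamma$, the closed
loop is in general not the transpose of \eqref{eqn:system}. The compatible sets
are nevertheless the same.

\begin{theorem}
Theorems~\ref{thm:main}, \ref{thm:leader}, and~\ref{thm:undirected} hold for
systems \eqref{eqn:dual}, with condition (d) unchanged.
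\end{theorem}

\begin{proof}
The computation in Lemma~\ref{lem:lqr} gives the analogue of \eqref{eqn:det}
for \eqref{eqn:dual}, with each $H_{K_i}$ replaced by $H_{K_i}^T$. The proofs of
Lemma~\ref{lem:string} and of Theorems~\ref{thm:main} and~\ref{thm:leader} use
only this formula, the factorization $\chi d$, and the properties of $\nu_K$ and
$H_K$ in Lemma~\ref{lem:lqr}, which $H_K^T$ shares. Condition (d) is invariant
under transposition: take the dual basis in reverse order and the dual norms.
For symmetric $\Gamma$ the two closed loops have the same characteristic
polynomial, which gives Theorem~\ref{thm:undirected}.
\end{proof}

\section{Conclusion}
We have characterized the sets of LQR gains, with a common input weight, that
can be mixed freely in all strongly coupled directed networks. Their inverse
loop transfer matrices must share a triangular form whose diagonal blocks are
equal or jointly accretive. For controllable single-input systems that are not
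neutrally stable, this forces all gains to be equal. The requirement disappears
when there is a leader, and approximate agreement is enough when the network is
undirected or of bounded size.

\appendix
\section{Proofs of three facts}
The first fact adapts the classical argument that an irreducible semigroup with
bounded traces is bounded \cite{radjavi08}. The third belongs to the local
theory of stable polynomials \cite{bickel21}.

\begin{fact}\label{fact:trace}
Let $\Sg$ be a semigroup of complex $m\times m$ matrices containing $I$. Let its
span $\A$ be in block triangular form with irreducible diagonal blocks, and let
$\varrho$ select one diagonal block. If $\Delta\in\A$ has $\varrho(\Delta)\ne0$
and $\tr(\Pi\Delta)$ is bounded for $\Pi\in\Sg$, then $\varrho(\Sg)$ is bounded.
\end{fact}

\begin{proof}
The $X\in\A$ for which $\tr(\Pi X)$ is bounded on $\Sg$ form a two-sided ideal
$\mathcal J$. By the density theorem \cite[Thm.~3.2.2]{etingof11}, an element of
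$\A$ can be prescribed arbitrarily in pairwise nonisomorphic irreducible
representations. So $\varrho(\A)$ is a full matrix algebra and equals its
nonzero ideal $\varrho(\mathcal J)$. Also, some $X_0\in\A$ is the identity in the
$N\ge1$ diagonal positions isomorphic to $\varrho$ and zero in the others. For
each $X\in\mathcal J$, the function
$\tr(\Pi XX_0)=N\tr(\varrho(\Pi)\varrho(X))$ is bounded on $\Sg$. Hence every
entry of $\varrho(\Pi)$ is bounded.
\end{proof}

\begin{fact}\label{fact:kernel}
Let $\{H_1,\ldots,H_p\}$ be accretive and let $i$ be a root of $\Gamma$. Then
$N:=\diag(H_k)-\Gamma\otimes I$ has its eigenvalues in $\Cc$, and the algebraic
multiplicity of $0$ is at most $\dim\ker H_i$.
\end{fact}

\begin{proof}
Let $\|\cdot\|$ be the norm from the definition of accretivity. Both
$e^{-t\diag(H_k)}$ and $e^{t\Gamma}\otimes I$ are nonexpansive in the norm
$\max_k\|u_k\|$. By the Lie product formula so is $e^{-tN}$. This gives the
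first claim and shows that the multiplicity of $0$ is $\dim\ker N$.

Let $E:=\lim_{T\to\infty}T^{-1}\int_0^Te^{-tH_i}dt$, a projection onto
$\ker H_i$. We show that $u\mapsto Eu_i$ is injective on $\ker N$. Let $Nu=0$ and
$\max_k\|u_k\|=1$. Whenever $a_k:=-\gamma_{kk}>0$,
\begin{equation}\label{eqn:avg}
u_k=\int_0^\infty a_ke^{-a_kt}e^{-tH_k}y_k\,dt,\qquad
y_k:=a_k^{-1}\sum_{j\ne k}\gamma_{kj}u_j .
\end{equation}
So $\|u_k\|=1$ and $\gamma_{kj}>0$ imply $\|u_j\|=1$. Following a path to $i$ we
get $\|u_i\|=1$. If $a_i=0$, then $H_iu_i=0$ and $Eu_i=u_i\ne0$. Otherwise take
a linear functional $\psi$ of norm one with $\psi(u_i)=1$. By \eqref{eqn:avg},
$\psi(e^{-tH_i}y_i)=1$ for all $t\ge0$, and $Eu_i=Ey_i$. Hence $\psi(Eu_i)=1$.
\end{proof}

\begin{fact}\label{fact:order}
Let polynomial $g(s,\zeta)$ have no zeros in $\Cp\times\Cp$. Let $s_0\in\Cc$, and
suppose that neither $g(\cdot,0)$ nor $g(s_0,\cdot)$ vanishes identically. Then
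$\ord_{s_0}g(\cdot,0)=\ord_0g(s_0,\cdot)$, and both are zero if $s_0\in\Cp$.
\end{fact}

\begin{proof}
For $s_0\in\Cp$, let $\zeta\downarrow0$ and apply Hurwitz's theorem on limits of
zero-free functions. Otherwise shift $s_0$ to $0$, and call the two orders $\mu$
and $\mu'$. By the theorems of Weierstrass and Puiseux, near the origin $g$ is a
nonvanishing function times $\prod_{k=1}^{\mu}(s-s_k(\zeta))$, where
$s_k(\zeta)=c_k\zeta^{q_k}(1+o(1))$ with $c_k\ne0$ and $q_k>0$. Thus
$\mu'=\sum_kq_k$. If $q_k>1$, the argument of $c_k\zeta^{q_k}$ sweeps an interval
longer than $\pi$ as $\zeta$ ranges over $\Cp$. Then $s_k(\zeta)\in\Cp$ for some
small $\zeta\in\Cp$, which is excluded. So $\mu'\le\mu$. Exchanging the
variables gives $\mu\le\mu'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ardelean26}
A.~Ardelean, G.~Casadei, and P.~Frasca.
Scalable practical synchronization of heterogeneous linear systems.
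arXiv:2611.12423, 2026.

\bibitem{bickel21}
K.~Bickel, G.~Knese, J.E. Pascoe, and A.~Sola.
Local theory of stable polynomials and bounded rational functions of several
variables. arXiv:2109.07507, 2021.

\bibitem{brauer52}
A.~Brauer.
Limits for the characteristic roots of a matrix. IV: Applications to stochastic
matrices. {\em Duke Mathematical Journal}, 19:75--91, 1952.

\bibitem{etingof11}
P.~Etingof et al.
{\em Introduction to Representation Theory}.
American Mathematical Society, 2011.

\bibitem{fradkov03}
A.L. Fradkov.
Passification of non-square linear systems and feedback
Yakubovich--Kalman--Popov lemma.
{\em European Journal of Control}, 9:577--586, 2003.

\bibitem{lee20}
J.G. Lee and H.~Shim.
A tool for analysis and synthesis of heterogeneous multi-agent systems under
rank-deficient coupling. {\em Automatica}, 117:108952, 2020.

\bibitem{li10}
Z.~Li, Z.~Duan, G.~Chen, and L.~Huang.
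Consensus of multiagent systems and synchronization of complex networks: a
unified viewpoint.
{\em IEEE Transactions on Circuits and Systems-I}, 57:213--224, 2010.

\bibitem{li15}
Z.~Li, G.~Wen, Z.~Duan, and W.~Ren.
Designing fully distributed consensus protocols for linear multi-agent systems
with directed graphs.
{\em IEEE Transactions on Automatic Control}, 60:1152--1157, 2015.

\bibitem{moylan78}
P.J. Moylan and D.J. Hill.
Stability criteria for large-scale systems.
{\em IEEE Transactions on Automatic Control}, 23:143--149, 1978.

\bibitem{nishikawa17}
T.~Nishikawa, J.~Sun, and A.E. Motter.
Sensitive dependence of optimal network dynamics on network structure.
{\em Physical Review X}, 7:041044, 2017.

\bibitem{peters19}
H.~Peters and G.~Regts.
On a conjecture of Sokal concerning roots of the independence polynomial.
{\em Michigan Mathematical Journal}, 68:33--55, 2019.

\bibitem{radjavi08}
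H.~Radjavi and P.~Rosenthal.
Limitations on the size of semigroups of matrices.
{\em Semigroup Forum}, 76:25--31, 2008.

\bibitem{seiler04}
P.~Seiler, A.~Pant, and K.~Hedrick.
Disturbance propagation in vehicle strings.
{\em IEEE Transactions on Automatic Control}, 49:1835--1842, 2004.

\bibitem{tuna08}
S.E. Tuna.
LQR-based coupling gain for synchronization of linear systems.
arXiv:0801.3390, 2008.

\bibitem{tuna09}
S.E. Tuna.
Conditions for synchronizability in arrays of coupled linear systems.
{\em IEEE Transactions on Automatic Control}, 54:2416--2420, 2009.

\bibitem{wang22}
D.~Wang, W.~Chen, and L.~Qiu.
Synchronization of diverse agents via phase analysis.
arXiv:2211.04261, 2022.

\bibitem{zhang11}
H.~Zhang, F.L. Lewis, and A.~Das.
Optimal design for synchronization of cooperative systems: state feedback,
observer and output feedback.
{\em IEEE Transactions on Automatic Control}, 56:1948--1952, 2011.

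\end{thebibliography}
\end{document}
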